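# LOCAL CLOCKS VERSUS KNOWN RATES IN EVENT-DRIVEN STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Event-driven stochastic approximation removes sampling bias by indexing the step-size of each source by its own event count. We ask what this costs in comparison with weighting the sources by their inverse rates. We assume harmonic step-sizes, no delays, smooth i.i.d. measurements, and convergence of both schemes to a zero where the Jacobian has its spectrum to the left of $-1/2$. The events may be any stationary ergodic process with positive rates that is independent of the measurements. We show that almost surely, up to an explicitly bounded remainder, the cumulative squared error of the local-clock scheme equals the scatter of the weighted scheme about its own time average. If the noise is nondegenerate and the sources' means at the zero are affinely independent, local clocks are therefore asymptotically at least as good as the best normalized constant weights chosen in hindsight. If the counts obey a functional limit theorem of index $H\in[1/2,1)$ and a moment bound, local clocks lower the limiting covariance by $2H-1$ times an explicit positive semidefinite matrix. An example shows that when the iterate triggers the events, local clocks can fail to converge although inverse-rate weighting converges.

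**Key words** : Stochastic approximation; local clocks; sampling bias; inverse probability weighting; Cesàro operator; long-range dependence

## 1. Introduction

The scheme of Robbins and Monro [11] searches for a zero $x^*$ of a map $h:\mathbb R^d\to\mathbb R^d$ by taking decreasing steps along noisy values of $h$, so that its iterates follow the o.d.e.

$$\dot x(t)=h(x(t)). \tag{1}$$

Suppose that $h=h_1+\cdots+h_r$ and that the terms are measured by different sources, each reporting only occasionally. Let $\xi_j(n)$ be $1$ if source $j$ reports at time $n\ge1$ and $0$ otherwise. Its report at the point $x$ is a random vector $f_j(n,x)$ with mean $h_j(x)$. If the sources report at rates $p_j$, a common step-size leads to the field $\sum_jp_jh_j$ in place of $h$.

Borkar, Sahasrabudhe and Ashok Vardhan [2], building on [1, 6], remove this bias by means of the local clocks $\nu_j(n):=\sum_{m\le n}\xi_j(m)$. With harmonic step-sizes and no delays, their scheme has the form

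$$x(n)=x(n-1)+\sum_j\frac{\xi_j(n)}{\nu_j(n)}\,f_j(n,x(n-1)), \tag{2}$$

where $0/0:=0$. Our index $j$ stands for a pair (component, source) in [2], and a constant gain can be absorbed into the $f_j$. Someone who knew the rates could instead use inverse probability weighting, which is the case $q=p$ of

$$y^q(n)=y^q(n-1)+\frac1n\sum_j\frac{\xi_j(n)}{q_j}\,f_j(n,y^q(n-1)),\qquad y^q(0)=x(0). \tag{3}$$

*How much accuracy does (2) lose by not knowing the rates?* Since (2) is (3) with $q$ replaced by the running estimate $\hat p(n):=\nu(n)/n$, one expects an additional error, particularly when bursty events make $\hat p(n)$ converge slowly. We study the question under the following conditions.

- **(A1)** The process $\{\xi(n)\}$ is stationary and ergodic, and $p_j:=E[\xi_j(1)]>0$ for all $j$.
- **(A2)** The random maps $(f_1(n,\cdot),\dots,f_r(n,\cdot))$ are i.i.d. in $n$ and independent of the events. They and their derivatives are Lipschitz with a deterministic constant, and $E|f_j(1,0)|^2<\infty$.
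- **(A3)** $h(x^*)=0$, and the eigenvalues of $J:=\nabla h(x^*)$ have real parts less than $-1/2$.
- **(A4)** $x(n)\to x^*$ and $y^p(n)\to x^*$ a.s.

No mixing is assumed, and the sources may depend on one another. Condition (A3) is the usual one for harmonic steps. Condition (A4) is what the o.d.e. method delivers when the iterates are bounded and $x^*$ is globally asymptotically stable for (1); see [2] and Chapter 6 of [9].

Write $b_j:=h_j(x^*)$, so that $\sum_jb_j=0$, and put

$$\eta_j(n):=f_j(n,x^*)-b_j,\qquad \mu(n):=\sum_j\xi_j(n)\eta_j(n)/p_j .$$

The quantities to be compared are

$$R_N:=\sum_{n=1}^N|x(n)-x^*|^2,\qquad R^q_N:=\sum_{n=1}^N|y^q(n)-x^*|^2 .$$

Let $\mathcal Q:=\{q\in(0,\infty)^r:\sum_jq_j=\sum_jp_j\}$. Let $\pi(n)$ be the multiple of $\nu(n)$ that lies in $\mathcal Q$, with $\pi(n):=p$ until every source has reported. The scale of the errors is set by

$$V_N:=\min_{q\in\mathbb R^r}\sum_{n=1}^N|\pi(n)-q|^2,\qquad \Lambda_N:=V_N+\log N .$$

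Our main result (Theorem 2.1) is that under (A1)–(A4), almost surely, for every sequence $q=q_N\to p$,

$$R^q_N=R_N+N\Big|\frac1N\sum_{n=1}^Ny^q(n)-x^*\Big|^2+o(R^q_N+\Lambda_N). \tag{4}$$

Thus, up to the remainder, local clocks remove the bias that the weighted scheme has actually realized on the given sample path, and leave its scatter unchanged.

The weights $q_N$ may be chosen after seeing the whole path. If $E|\mu(1)|^2>0$ and the $b_j$ are affinely independent, it follows that (2) is asymptotically at least as good as the best $q\in\mathcal Q$ in hindsight (Theorem 2.2). Under a functional limit theorem and a moment bound for the counts, Theorem 3.1 gives the joint limit law of $x$ and $y^p$. For Brownian counts the two limits have the same law. For long-range dependent counts, local clocks have the smaller limiting covariance. Theorem 4.1 shows that knowing the rates can nevertheless be decisive if they depend on the iterate.

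The analysis in [2] concerns convergence under independent events and gives no rate. The more recent stability and shadowing results of Yu, Wan and Sutton [18] concern one clock per component, a case in which every $b_j$ vanishes. The closest quantitative work is in federated learning. Wang and Ji [16] estimate the weights online under independent participation, and Sun et al. [13] use weights proportional to $1/\hat p_j(n)$ under Markovian participation. Both prove finite-time upper bounds for nonconvex problems, in which estimating the rates is charged as an extra error term. Such bounds cannot detect the cancellation behind (4). Finite-time bounds under long-range dependent noise, without local clocks, appear in [5].

It is well known that probabilities estimated from a complete sample can give better weights than the true ones [7]. Here the estimates use only the past, and to our knowledge neither (4) nor the covariance formula of Theorem 3.1 has been observed before. The proofs use three classical ideas: Welford's formula for a sum of squares [17], which is closely related to the Cesàro operator identities of [4]; the treatment of stochastic approximation through Cesàro means, as in [15]; and the Brownian transformation studied by Jeulin and Yor [8].

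As an illustration, consider the rating of experts in [6]. Experts may alternate between long active and long silent spells, so that their rates are hard to estimate. Under the hypotheses of Theorem 3.1, such long memory is exactly the situation in which counting their reports is better than knowing their rates.

## 2. Pathwise Analysis

Assume (A1)–(A4) and take $x^*=0$. The joint process of events and measurements is ergodic, being the product of an ergodic process and an i.i.d. one. The letter $c$ denotes finite positive constants. They may depend on the sample path, but depend on $n,N,q,\epsilon$ only if a subscript says so.

Fix $\frac12<\kappa<\lambda<\frac23$ such that the eigenvalues of $J$ have real parts less than $-\lambda$. For sequences indexed by $n\ge1$, define:

1. the inner product $\langle v,v'\rangle_N:=\sum_{n\le N}v(n)\cdot v'(n)$, its norm $\|v\|_N$, and the norm $[v]_N:=\max_{n\le N}n^\kappa|v(n)|$;
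2. $Cv(n):=\frac1n\sum_{m\le n}v(m)$ and $Pv(n):=\sum_{m\le n}m^{\lambda-1}n^{-\lambda}|v(m)|$;
3. $Kg:=$ the solution $v$ of $(n-1)(v(n)-v(n-1))=Jv(n)+g(n)$, and $\Gamma:=I+(I+J)K$;
4. $u:=\sum_jb_j\pi_j/p_j$, $\ s:=\Gamma u$ and $\tilde s:=(I-C)s$, which depend only on the events;
5. $z:=K\mu$, the response to the measurement noise.

Welford's formula, which follows by induction on $N$, reads

$$\|v-Cv(N)\|_N^2=\|v\|_N^2-N|Cv(N)|^2=\sum_{n=2}^N\frac n{n-1}\,|v(n)-Cv(n)|^2 . \tag{5}$$

In particular, $V_N/2\le\|(I-C)\pi\|_N^2\le V_N$.

***Lemma* 2.1** — *The operators $C,K,\Gamma$ commute, $K=\Gamma C$, and $\Gamma^{-1}=I-(I+J)C$. Each $T\in\{C,K,\Gamma,\Gamma^{-1}\}$ satisfies $|Tv|\le c(|v|+Pv)$ and is bounded in both norms, uniformly in $N$.*

PROOF : Put $Dv(n):=(n-1)(v(n)-v(n-1))$. Then $C=(I+D)^{-1}$ and $K=(D-J)^{-1}$, which gives the algebraic claims. For $m\le n$, the kernel of $K$ is

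$$k(n,m)=((m-1)I-J)^{-1}\prod_{l=m}^{n-1}(I-J/l)^{-1}=\frac1m\Big(\frac nm\Big)^J\big(I+O(1/m)\big). \tag{6}$$

Hence $|Kv|\le cPv$, and clearly $|Cv|\le Pv$. The operator $P$ is bounded for $\|\cdot\|_N$ by Schur's test with the sequence $n^{-1/2}$, since $\lambda>1/2$. It is bounded for $[\cdot]_N$ since $\lambda>\kappa$. □

It follows that $\|\tilde s\|_N^2\le cV_N$. Note also that $P$ preserves each of the orders $O(1)$, $o(1)$ and $O(\sqrt{\log\log n/n})$.

***Lemma* 2.2** — *The following hold a.s.*

*(a) $N|Cz(N)|^2=O(\log\log N)$.*

*(b) For a given bounded real sequence $\gamma$ determined by the events, $\|C[\gamma\eta_j]\|_N^2$ is $O(\log N)$, and is $o(\log N)$ if $\gamma(n)\to0$. Also $\|C\mu\|_N^2=(E|\mu(1)|^2+o(1))\log N$, and so $\|z\|_N^2=O(\log N)$.*

*(c) $\langle\tilde s,z\rangle_N$ and $\langle\tilde s,Cz\rangle_N$ are $o(\Lambda_N)$.*

PROOF : Condition on the events.

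(a) The sum $\sum_{m\le n}\xi_j(m)\eta_j(m)$ consists of $\nu_j(n)$ i.i.d. centered terms of finite variance. By the law of the iterated logarithm, $|C\mu(n)|=O(\sqrt{\log\log n/n})$. Now use $Cz=C\Gamma C\mu$ and Lemma 2.1.

(b) We use a device of Lai and Wei [10]. Let $\zeta(n)$ be independent centered vectors with bounded variances. Put $M_n:=\sum_{m\le n}\zeta(m)$ and $T_N:=\sum_{n<N}|M_n|^2/(n(n+1))$. Summing the increments of $|M_n|^2/n$ gives

$$\frac{|M_N|^2}N+T_N=\sum_{n\le N}\frac{|\zeta(n)|^2}n+2\sum_{n\le N}\frac{M_{n-1}\cdot\zeta(n)}n . \tag{7}$$

The last sum is a martingale with predictable quadratic variation at most $cT_N$, so it is $o(T_N)+O(1)$. Moreover $\|C\zeta\|_N^2=(1+o(1))T_{N+1}+O(1)$.

For $\zeta=\gamma\eta_j$, the strong law and partial summation show that the first sum in (7) is $O(\log N)$, and $o(\log N)$ if $\gamma(n)\to0$. For $\zeta=\mu$, that sum is $(E|\mu(1)|^2+o(1))\log N$ by the ergodic theorem, while $|M_N|^2/N=O(\log\log N)$.

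(c) Let $T$ be $K$ or $CK$, and put $\Xi_N:=\langle\tilde s,T\mu\rangle_N$ and $L_N:=\|\tilde s\|_N^2+\log N$. Passing to the adjoint of $T$ shows that $\Xi_N$ has mean zero and variance at most $cL_N$. Let $N_k$ be the first $N$ with $L_N\ge k^2$. Chebyshev's inequality and the Borel–Cantelli lemma give $\Xi_{N_k}=o(L_{N_k})$. For $N_k\le N<N_{k+1}$, the Cauchy–Schwarz inequality and (b) give

$$|\Xi_N-\Xi_{N_k}|\le\sqrt{2k+1}\,\|T\mu\|_N=O(k^{3/2}).$$

Hence $\Xi_N=o(L_N)=o(\Lambda_N)$. □

Next we linearize both schemes, uniformly in $q$. Let $e$ denote either $x$ or $y^q$. Put $w_j(n):=\xi_j(n)/\hat p_j(n)$ in the first case and $w_j(n):=\xi_j(n)/q_j$ in the second. Let $g:=\sum_jw_j(b_j+\eta_j)$.

***Lemma* 2.3** — *Almost surely, for each $\epsilon>0$ there are $\delta>0$ and $c_\epsilon<\infty$ such that*

$$\|e-Kg\|_N\le\epsilon\|e\|_N+c_\epsilon,\qquad [e-Kg]_N\le\epsilon[e]_N+c_\epsilon$$

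*for all $N$, both for $e=x$ and for every $e=y^q$ with $|q-p|\le\delta$.*

PROOF : We may take $\epsilon$ small and $|q-p|\le\frac12\min_jp_j$. Write $e^-(n):=e(n-1)$. Both recursions have the form

$$n(e(n)-e(n-1))=g(n)+G(n)e^-(n),\qquad G(n):=\sum_jw_j(n)\int_0^1\nabla f_j(n,te^-(n))\,dt .$$

Applying $C$ gives $e-Ce^-=Cg+C[Ge^-]$. By Lemma 2.1,

$$e=Kg+\Gamma\rho,\qquad \rho(n):=C[(G-J)e^-](n)+(I+J)\frac{e(0)-e(n)}n . \tag{8}$$

*Step 1: a bound on $\rho$.* The matrices $F(n):=\sum_j\xi_j(n)\nabla f_j(n,0)/p_j-J$ are bounded, stationary, ergodic and centered. Hence we can choose $\ell$ so that $F_\ell(n):=\frac1\ell\sum_{i=0}^{\ell-1}F(n+i)$ satisfies $E|F_\ell(1)|^3<\epsilon^3$. We have

$$F(n)=F_\ell(n)+U(n)-U(n+1),\qquad U(n):=\sum_{i=0}^{\ell-1}\Big(1-\frac{i+1}\ell\Big)F(n+i),$$

with $|U(n)|\le c\ell$.

Let $B:=1+\sup_n|x(n)|+\sup_n|y^p(n)|$, and suppose that $|e(m)|\le B$ for all $m<n$. Then

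$$\sum_{m\le n}|e(m)-e(m-1)|\le c\sum_{m\le n}\frac{1+\sum_j|\eta_j(m)|}m\le c\log(2n).$$

Summing the terms containing $U$ by parts, we obtain

$$|\rho(n)|\le C\big[\beta|e^-|\big](n)+c_\epsilon\frac{\log(2n)}n, \tag{9}$$

where $\beta:=|F_\ell|+|G-J-F|$. By (A2), $\beta$ is bounded and

$$\beta\le|F_\ell|+c|e^-|+c\sum_j|w_j-\xi_j/p_j| . \tag{10}$$

*Step 2: uniform stability.* Choose $n_0$ so that $|x(m)|$, $|y^p(m)|$ and $|\hat p(m)-p|$ are at most $\epsilon/2$ for $m\ge n_0$. We claim that there is $\delta\in(0,\epsilon^2]$ such that, whenever $|q-p|\le\delta$,

$$|y^q(m)|\le B\ \text{ for all }m,\qquad |y^q(m)|\le\epsilon\ \text{ for }m\ge n_0 . \tag{11}$$

Suppose that $|q-p|\le\epsilon^2$ and that (11) holds for $m<n$. Since $\sum_jb_j=0$, the ergodic theorem gives $|Cg(k)|\le c\epsilon^2+o(1)$. By (9), (10) and the ergodic theorem, also $|\rho(k)|\le c\epsilon^2+o(1)$ for $k\le n$. Here the terms $o(1)$ are null sequences in $k$ that depend on neither $q$ nor $n$.

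Since $y^q=\Gamma(Cg+\rho)$, Lemma 2.1 yields $|y^q(n)|\le c\epsilon^2+o(1)$. For small $\epsilon$ this is at most $\epsilon$ once $n\ge n_1$, where $n_1\ge n_0$ does not depend on $q$. By continuity, choose $\delta$ so that $|y^q(m)-y^p(m)|\le\epsilon/2$ for $m\le n_1$. Then (11) follows by induction.

*Step 3: conclusion.* By (10), (11) and the ergodic theorem, $C[\beta^3](n)\le c\epsilon^3$ for all large $n$, uniformly over the schemes in the statement. Hölder's inequality in (9) therefore gives, for all $n$,

$$|\rho(n)|\le c\epsilon\big(C[|e^-|^{3/2}](n)\big)^{2/3}+c_\epsilon\frac{\log(2n)}n .$$

The map $v\mapsto(C|v|^{3/2})^{2/3}$ is bounded for $\|\cdot\|_N$ by Hardy's inequality in $\ell^{4/3}$, and for $[\cdot]_N$ because $3\kappa/2<1$. The sequence $\log(2n)/n$ is bounded in both norms. The claim follows from (8) on rescaling $\epsilon$. □

The next lemma identifies the effect of the clocks: they apply $I-C$ to the part of the error caused by the events. Put $\bar\pi:=C\pi(N)$ and

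$$\Delta_N(q):=-J^{-1}\sum_jb_j\bar\pi_j\Big(\frac1{q_j}-\frac1{p_j}\Big).$$

***Lemma* 2.4** — *Almost surely, for every sequence $q=q_N\to p$,*

$$\|x-\tilde s-z\|_N^2=o(\Lambda_N),\qquad \|y^q-s-z-\Delta_N(q)\|_N^2=o(R_N^q+\Lambda_N).$$

PROOF : First let $e=x$. With $A(k):=\sum_{i=1}^k1/i$, we have $w_j(n)=n\big(A(\nu_j(n))-A(\nu_j(n-1))\big)$. Summation by parts gives

$$Cw_j(n)=(I-C)[A(\nu_j)](n)+A(\nu_j(n))/n .$$

Up to $O(1/n)$, the number $A(\nu_j(n))$ is $\log\pi_j(n)$ plus a term that does not depend on $j$. That term cancels on forming $\sum_jb_jCw_j$, since $\sum_jb_j=0$. With $\phi_j(t):=\log t-t/p_j$, we obtain

$$Cg=(I-C)u+C\mu+\sum_jb_j(I-C)\phi_j(\pi_j)+\sum_jC\big[(w_j-\xi_j/p_j)\eta_j\big]+O\Big(\frac{\log 2n}n\Big). \tag{12}$$

Because $I-C$ annihilates constants, we may subtract $\phi_j(\bar\pi_j)$ from $\phi_j(\pi_j)$. Since $\phi_j'(p_j)=0$,

$$|\phi_j(\pi_j(n))-\phi_j(\bar\pi_j)|\le c\big(|\pi(n)-p|+|\bar\pi-p|\big)|\pi(n)-\bar\pi| .$$

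Thus the third term of (12) has norm $o(\sqrt{V_N})+O(1)$. The fourth has norm $o(\sqrt{\log N})$ by Lemma 2.2(b). Applying $\Gamma$ gives $\|Kg-\tilde s-z\|_N^2=o(\Lambda_N)$. In particular $\|Kg\|_N^2=O(\Lambda_N)$. Lemma 2.3 now gives $\|x\|_N^2=O(\Lambda_N)$, and then the first claim.

Next let $e=y^q$, and put $\omega_N:=\sqrt{R^q_N+\Lambda_N}$. Here

$$Cg=v^q+\sum_jC[\xi_j\eta_j]/q_j,\qquad v^q:=\sum_jb_j\hat p_j/q_j .$$

The noise sum differs from $C\mu$ by $o(\sqrt{\log N})$ in norm. As $Cg=\Gamma^{-1}Kg$, Lemmas 2.1–2.3 give $\|v^q\|_N=O(\omega_N)$. For large $n$, the vector $\pi(n)$ is $\hat p(n)$ multiplied by a scalar that tends to $1$. Replacing $\hat p$ by $\pi$ in $v^q$ therefore costs $o(\omega_N)$. Finally,

$$\sum_jb_j\frac{\pi_j}{q_j}=u-J\Delta_N(q)+\sum_jb_j(\pi_j-\bar\pi_j)\Big(\frac1{q_j}-\frac1{p_j}\Big),$$

and the last sum has norm at most $c|q-p|\sqrt{V_N}$. Apply $\Gamma$, which acts on constant sequences as $-J^{-1}$, and use Lemma 2.3. None of the null sets involved depends on $q$. □

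We can now compare the two schemes.

***Theorem* 2.1** — *Assume (A1)–(A4). Almost surely, $R_N=O(\Lambda_N)$ and (4) holds simultaneously for all sequences $q_N\to p$.*

PROOF : Let $\Pi v:=v-Cv(N)$. This is an orthogonal projection for $\langle\cdot,\cdot\rangle_N$, and it annihilates constants. By Lemmas 2.2 and 2.4,

$$R_N=\|\tilde s\|_N^2+\|z\|_N^2+o(\Lambda_N)=O(\Lambda_N). \tag{13}$$

For $v=z$ or $v=s+z$, we have $\|(I-C)v\|_N^2=O(\Lambda_N)$, so dropping the factor $n/(n-1)$ in (5) costs $o(\Lambda_N)$. Taking $v=z$ and using Lemma 2.2(a) gives $\|(I-C)z\|_N^2=\|z\|_N^2+o(\Lambda_N)$. Taking $v=s+z$ and using Lemma 2.2(c) then gives

$$\|\Pi(s+z)\|_N^2=\|\tilde s+(I-C)z\|_N^2+o(\Lambda_N)=R_N+o(\Lambda_N). \tag{14}$$

By Lemma 2.4, $\|\Pi y^q\|_N^2=R_N+o(R^q_N+\Lambda_N)$. This is (4), by the first equality in (5). □

Under a nondegeneracy condition, the remainder is negligible relative to the errors themselves.

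***Theorem* 2.2** — *Assume (A1)–(A4) and $E|\mu(1)|^2>0$.*

*(a) If $b_1,\dots,b_r$ are affinely independent, then*

$$\liminf_{N\to\infty}\ \frac{\inf_{q\in\mathcal Q}R^q_N}{R_N}\ \ge1\quad a.s.$$

*If in addition $r=d+1$, the ratio tends to $1$ a.s.*

*(b) If the $\xi(n)$ are i.i.d. and the $b_j$ are arbitrary, then almost surely $\liminf_NR_N^{q_N}/R_N\ge1$ for every sequence $q_N\to p$.*

PROOF : We first show that $R_N\ge c\Lambda_N$ for large $N$. By Lemmas 2.1 and 2.2, $\|z\|_N^2\ge c\|C\mu\|_N^2\ge c\log N$. In case (b), the identity (7) with $\zeta=\xi-p$ gives $\|\hat p-p\|_N^2=O(\log N)$, and hence $V_N=O(\log N)$.

In case (a), the only linear relations among the $b_j$ are the multiples of $\sum_jb_j=0$. So $v\mapsto\sum_jb_jv_j/p_j$ is injective on the hyperplane $\sum_jv_j=0$, in which $(I-C)\pi$ takes its values. Therefore

$$\|\tilde s\|_N^2\ge c\|(I-C)u\|_N^2\ge cV_N .$$

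In both cases (13) gives $R_N\ge c\Lambda_N$. By (4), $\liminf_NR_N^{q_N}/R_N\ge1$ whenever $q_N\to p$. This proves (b).

For (a) we must also exclude weights far from $p$. For $q\in\mathcal Q$ put $\alpha_j:=q_j^{-1}/\sum_kq_k^{-1}$, and note that $\sum_kq_k^{-1}\ge1$. Multiply the increment in (3) by $n$, apply $C$, and use the Lipschitz property of the $f_j$. This gives

$$\Big|\sum_j\alpha_jC[\xi_j(b_j+\eta_j)]\Big|\le|y^q|+c\,C|(y^q)^-| .$$

The left side converges to $|\sum_j\alpha_jp_jb_j|$, uniformly in $q$. On the closed simplex of vectors $\alpha$, this limit vanishes only at the interior point corresponding to $q=p$. Since $C$ is bounded, it follows that $R_N^q\ge c_\delta N$ for large $N$, uniformly over $q\in\mathcal Q$ with $|q-p|\ge\delta$. But $R_N=o(N)$. Any sequence of weights in $\mathcal Q$ that beats $R_N$ must therefore tend to $p$, and the lower bound follows.

If $r=d+1$, the $b_j$ span $\mathbb R^d$. The equation $\Delta_N(q)=-C(s+z)(N)$ says that

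$$\sum_jb_j\bar\pi_j/q_j=\sum_jb_j\bar\pi_j/p_j+JC(s+z)(N).$$

The right side tends to zero, so it equals $\sum_j\epsilon_jb_j$ with $\epsilon_j\to0$. A solution is $q_j=\bar\pi_j/(\tau+\epsilon_j)$, where the intermediate value theorem supplies $\tau\to1$ such that $q\in\mathcal Q$. These weights tend to $p$, and Lemma 2.4 and (14) give $R^q_N/R_N\to1$. □

The restriction to $\mathcal Q$ fixes the gain, which would change if all the $q_j$ were multiplied by a constant. Affine independence excludes other weights that produce a different vector field with the same zero.

## 3. Limit Laws

To compare the schemes at a single time, we add a condition on the counts.

- **(A5)** For some $H\in[1/2,1)$, we have $E\max_{m\le n}|\nu(m)-mp|^2=O(n^{2H})$, and $N^{-H}(\nu(\lfloor Nt\rfloor)-\lfloor Nt\rfloor p)$, $t\geq 0$, converges in law in the Skorokhod space to a process $Z$.

The limit is necessarily continuous, centered, square integrable and $H$-self-similar, with stationary increments. For the independent events of [2], (A5) holds with $H=1/2$ and $Z$ Brownian. Examples with $H>1/2$ are obtained by thresholding independent fractional Gaussian noises [14].

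Let $Z_b:=\sum_jb_jZ_j/p_j$. If $H=1/2$, let $W$ be a Brownian motion with covariance $E[\mu(1)\mu(1)^T]$, independent of $Z$. If $H>1/2$, let $W:=0$. For $t>0$ define

$$\mathcal K\varphi(t):=\frac{\varphi(t)}t+(I+J)\int_0^t\Big(\frac tv\Big)^J\frac{\varphi(v)}{v^2}\,dv,\qquad S:=\mathcal KZ_b,\qquad \bar S(t):=\frac1t\int_0^tS(v)\,dv .$$

For $\varphi=Z_b$ or $W$, the integrals converge a.s. and in $L^2$, because $\lambda+H>1$.

***Theorem* 3.1** — *Assume (A1)–(A5). Then $N^{1-H}\big(x(\lceil Nt\rceil)-x^*,\ y^p(\lceil Nt\rceil)-x^*\big)$ converges in law, locally uniformly on $(0,\infty)$, to*

$$(X,Y):=(S-\bar S+\mathcal KW,\ \ S+\mathcal KW).$$

*The limiting covariances satisfy*

$$\operatorname{Cov}X(1)=\operatorname{Cov}Y(1)-(2H-1)\operatorname{Cov}\bar S(1), \tag{15}$$

*where $\operatorname{Cov}\bar S(1)\ne0$ unless $Z_b\equiv0$. If $Z$ is a Brownian motion, the processes $X$ and $Y$ have the same law.*

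PROOF : Again take $x^*=0$. Let $\tau_N:=N^{\kappa+H-1}$, which tends to infinity. Splitting $\{1,\dots,N\}$ into dyadic blocks shows that, for any random sequence $\zeta$,

$$E\max_{m\le n}|m\,C\zeta(m)|^2=O(n^{2H})\quad\Longrightarrow\quad E[C\zeta]_N=O(\tau_N). \tag{16}$$

The same implication holds with $o$ in place of $O$. By (A5) and Doob's inequality, $[\hat p-p]_N$ and $[C\mu]_N$ are $O_P(\tau_N)$, and hence so is $[\pi-p]_N$.

Now estimate (12) in the norm $[\cdot]_N$. Its third term is $o_P(\tau_N)$, since $|\phi_j(\pi_j(n))-\phi_j(p_j)|\le c|\pi(n)-p|^2$. Its fourth term is $o_P(\tau_N)$ by the $o$ form of (16), applied conditionally on the events. Also $u_0:=\sum_jb_j(\hat p_j-p_j)/p_j$ satisfies $u(n)=(1+o(1))u_0(n)$. Lemma 2.3 therefore gives

$$[x-(I-C)\Gamma u_0-\Gamma C\mu]_N+[y^p-\Gamma u_0-\Gamma C\mu]_N=o_P(\tau_N). \tag{17}$$

Rescale each sequence $v$ to $v_N(t):=N^{1-H}v(\lceil Nt\rceil)$, so that

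$$\sup_{t\le T}t^\kappa|v_N(t)|\le[v]_{\lceil NT\rceil}/\tau_N .$$

Given the events, the $\mu(n)$ are independent and satisfy Lindeberg's condition, and the Cesàro means of their covariances tend to $E[\mu(1)\mu(1)^T]$. Thus the functional central limit theorem holds conditionally, with a limit law that does not depend on the events. Together with (A5), this shows that the rescaled pair $(u_0,C\mu)$ converges in law to $(Z_b(t)/t,W(t)/t)$, locally uniformly on $(0,\infty)$.

By (16), the weighted supremum of this pair over $t\le\epsilon$ has mean at most $c(\epsilon+1/N)^{\kappa+H-1}$, with $c$ deterministic. Small times therefore contribute negligibly to the sums defining $\Gamma$ and $C$. By (6), the remaining parts of those sums are Riemann sums for $\mathcal K$ and for the running mean. The convergence follows from (17).

Next, $t\bar S'=S-\bar S$ gives the continuous form of (5):

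$$\frac d{dt}\big(t\bar S\bar S^T\big)=SS^T-(S-\bar S)(S-\bar S)^T .$$

The pair $(S,\bar S)$ is self-similar with index $H-1$. Integrating over $[1,2]$ and taking expectations, we get

$$(2^{2H-1}-1)\operatorname{Cov}\bar S(1)=\big(\operatorname{Cov}S(1)-\operatorname{Cov}(S(1)-\bar S(1))\big)\int_1^2t^{2H-2}\,dt .$$

As $W$ is independent of $Z$, this is (15). If $\bar S(1)=0$ a.s., then self-similarity and continuity give $\bar S\equiv S\equiv0$. In that case $Z_b(t)/t=S(t)-(I+J)\bar S(t)\equiv0$, by the limiting form of the formula for $\Gamma^{-1}$.

Finally, since $C$ and $\Gamma$ commute, $S-\bar S=\mathcal K\tilde Z$, where

$$\tilde Z(t):=Z_b(t)-\int_0^tZ_b(v)\,\frac{dv}v .$$

Suppose that $Z_b$ is Brownian with covariance $\Sigma$. For $t\le t'$, direct integration gives $E[\tilde Z(t)Z_b(t')^T]=0$ and $E[\tilde Z(t)\tilde Z(t')^T]=t\Sigma$. So $\tilde Z$ has the law of $Z_b$, as is known from [8]. Hence $X$ has the law of $Y$. □

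The proof also shows that for $q=p$ the middle term on the right of (4) is $O_P(N^{2H-1})$. For $H=1/2$ it is negligible in probability compared with $\Lambda_N$, and the two schemes tie to leading order.

For $H>1/2$ the gain can be large. Take $d=1$, $J=-1$ and $Z_b\not\equiv0$, so that $S(t)=Z_b(t)/t$. By self-similarity and stationarity of increments, $Z_b$ has the covariance of a fractional Brownian motion. Self-similarity also gives $H\,E[\bar S(1)^2]=E[\bar S(1)Z_b(1)]$. Thus (15) becomes

$$\frac{\operatorname{Var}X(1)}{\operatorname{Var}Y(1)}=1-\frac{2H-1}{2H}\int_0^1\frac{1+v^{2H}-(1-v)^{2H}}v\,dv .$$

At $H=3/4$ the ratio is $\frac23\log2-\frac19\approx0.35$, and it tends to $0$ as $H\uparrow1$.

## 4. Events Triggered by the Iterate

So far the events have been exogenous. To see that this matters, take $d=1$ and two noiseless sources

$$f_1(x)=1-x,\qquad f_2(x)=-1-x,$$

so that $h(x)=-2x$ and $x^*=0$. Exactly one source reports at each time. Given the past, source $j$ does so with probability $p_j(x)$, where $x$ is the current iterate of the scheme being run and

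$$p_1(x)=1-p_2(x)=\tfrac12(1+\psi(x)),\qquad \psi(x):=\tfrac12\tanh4x .$$

Each source thus reports more readily when the iterate leans its way, but both probabilities stay in $[\frac14,\frac34]$. Persistent oscillation of count-based learning has also been found by Satpathy [12], in a model of coarse Q-learning. In the present example the intended o.d.e. is linear and globally stable.

We use the following special case of Theorem 1 of Brandière and Duflo [3]. Consider an adapted recursion

$$v(n)=v(n-1)+\tfrac1n\big(\Phi(v(n-1))+\varepsilon(n)+\varrho(n)\big), \tag{18}$$

where the $\varepsilon(n)$ are martingale differences. Suppose that $\Phi$ is smooth near $0$, that $\Phi(0)=0$, and that all eigenvalues of $\nabla\Phi(0)$ have positive real parts. Suppose also that, a.s. on $\{v(n)\to0\}$, the conditional fourth moments of $\varepsilon(n)$ are bounded, the conditional means of $|\varepsilon(n)|$ have a positive lower limit, and $\sum_n|\varrho(n)|^2<\infty$. Then $P(v(n)\to0)=0$.

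***Theorem* 4.1** — *In this example, the scheme (3) with $q_j$ replaced by $p_j(y(n-1))$ converges to $0$ a.s., whereas the scheme (2) almost surely does not converge.*

PROOF : The first scheme is a Robbins–Monro iteration for $h(y)=-2y$ whose martingale noise has conditional variance at most $c(1+y^2)$. It therefore converges to $0$ a.s.

For (2), note that $x(n)\in[-1,1]$ for $n\ge1$. Put

$$\chi(n):=\xi_1(n)-\xi_2(n),\qquad \sigma(n):=\frac{\nu_1(n)-\nu_2(n)}n,\qquad v(n):=(x(n),\sigma(n)).$$

The source reporting at time $n$ has count $1+\frac{n-1}2(1+\chi(n)\sigma(n-1))$. Hence, while $(x,\sigma)=v(n-1)$ satisfies $|\sigma|\le3/4$,

$$v(n)-v(n-1)=\frac1n\Big(\frac{2(\chi(n)-x)}{1+\chi(n)\sigma},\ \chi(n)-\sigma\Big)+O(n^{-2}).$$

In this region (18) holds with bounded $\varepsilon(n)$, with $\varrho(n)=O(1/n)$, and with

$$\Phi(x,\sigma)=\Big(\frac{(1+\psi(x))(1-x)}{1+\sigma}-\frac{(1-\psi(x))(1+x)}{1-\sigma},\ \ \psi(x)-\sigma\Big).$$

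The second component of $\varepsilon(n)$ is $\chi(n)-\psi(x(n-1))$, which has modulus at least $1/2$.

Suppose that $x(n)\to x_\infty$. By the martingale strong law, $\sigma(n)\to\psi(x_\infty)\in[-\frac12,\frac12]$. The series $\sum_n(\varepsilon(n)+\varrho(n))/n$ then converges, so $\Phi(x_\infty,\psi(x_\infty))=(-2x_\infty,0)$ must vanish. Thus, outside a null set, convergence of $x(n)$ implies $v(n)\to0$. However,

$$\nabla\Phi(0)=\begin{pmatrix}2&-2\\2&-1\end{pmatrix}$$

has eigenvalues $(1\pm i\sqrt7)/2$. By the result quoted above, $P(v(n)\to0)=0$. □
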